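# MINIMUM VOLUME SHIFTS FOR IMPLICITLY RESTARTED ARNOLDI AND GMRES: GLOBAL CONVERGENCE WHEN THE SPECTRUM DOES NOT SURROUND THE TARGET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit restarting with Ritz or harmonic Ritz values as shifts can fail for nonsymmetric matrices. We choose instead the shifts that minimize the volume of the retained Krylov basis. Suppose that all but $\ell$ eigenvalues lie in a set, unknown to the method, that neither meets nor surrounds a given target region. We prove that, from every starting vector, the restarted Arnoldi subspaces capture the reachable invariant subspace for the target. The exponent of convergence is any prescribed fraction less than one of the optimal exponent for that set. For a fixed geometry and fraction, the storage is linear in $\ell$ and logarithmic in a resolvent norm. For a target around the origin, the same iteration solves linear equations at this deflated rate, however small the $\ell$ eigenvalues are. Both results allow small errors in the matrix-vector products, with other operations exact. Their constants grow at least exponentially with the number of retained vectors. We also show that harmonic shifts can stall on an open set of right-hand sides for such problems.

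**Key words.** Arnoldi, GMRES, implicit restarting, deflation, nonnormal matrices, global convergence

**AMS subject classifications.** 65F15, 65F10

## 1. Introduction.

Krylov methods for large nonsymmetric matrices usually have to be restarted. Sorensen's implicitly restarted Arnoldi method [20] carries several vectors across each restart. Morgan's GMRES-IR [16] uses the same device with harmonic Ritz values as shifts. It is meant to find the eigenvectors near the origin, and to solve linear equations as if those eigenvalues had been removed. In the experiments of [16], it comes close to full GMRES with a small part of the storage.

Guarantees have been harder to obtain. Sorensen proved convergence with Ritz values as shifts for symmetric matrices. For nonsymmetric matrices he treated a fixed filter polynomial. Beattie, Embree, and Rossi [3] and Beattie, Embree, and Sorensen [4] give bounds for arbitrary matrices, but the bounds are good only if the shifts are good. Leja shifts [1] need a set that holds the unwanted spectrum. Carden [6] gives sufficient conditions for a special class of matrices, and Embree [8] shows that Ritz shifts can destroy the wanted eigenvector. For linear equations, bounds such as those in [18, 21] assume that the deflation space has been supplied.

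We give shift rules that provably do both jobs. The user chooses a target region $D$. Suppose that all but $\ell$ eigenvalues lie in a set $\Omega$ that neither meets nor surrounds $D$. Polynomials of degree $N$ can separate $D$ from $\Omega$ by a factor of at most $e^{gN}$, where $g$ comes from the Green's function of $\Omega$. Without knowing $\Omega$, the restarted method attains the exponent $(1-\eta)g$ from every starting vector. For a fixed geometry and $\eta>0$, it needs $O(1+\ell+\log R)$ vectors, where $R$ bounds a resolvent integral. The matrix may be indefinite, far from normal, or defective. We know of no earlier adaptive shift rule with such a guarantee.

The stability of implicit restarting is the first open topic listed in [16]. We treat one part of it, namely errors in the matrix-vector products. If they are small, they leave the exponent unchanged. For linear equations, they limit the residual to the error level times the condition number times a power of $N$. The constants are exponential in the number of retained vectors or worse, but they do not involve the order of the matrix.

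Section 2 has background, and section 3 gives the shift rules. Invariant subspaces are treated in section 4 and linear equations in section 5. Section 6 has examples on which GMRES-IR stalls and the new method converges.

## 2. Background on related methods.

Let $A$ be a complex $n\times n$ matrix and $\|b\|=1$. Norms are 2-norms. Fix $1\le k<m<n$, and let $p=m-k$ and $d=k+1$. Write $\mathcal K_i(A,s)=Span\{s,As,\dots,A^{i-1}s\}$.

### 2.1. Implicit restarting.

The Arnoldi iteration with starting vector $s$ gives $AV_m=V_{m+1}\bar H_m$. We assume that it does not break down. (With exact products, a breakdown delivers the exact invariant subspace and solution.) For a polynomial $\psi$ of degree at most $p$,

$$\psi(A)V_d=V_{m+1}Z(\psi).$$

The $(m+1)\times d$ matrix $Z(\psi)$ is linear in $\psi$ and is found by repeated multiplication with $\bar H_m$. It has full rank if $\psi\ne0$.

Let $Z(\psi)=QU$ be a thin QR factorization. Then $V_{m+1}Q$ is an Arnoldi basis of $\mathcal K_d(A,\psi(A)s)$. Its Hessenberg matrix is $Q^*\bar H_mQ_1$, where $Q_1$ is the leading $m\times k$ block of $Q$. The columns of $Q_1$ are orthonormal. This is an implicit restart, and the zeros of $\psi$ are the shifts. Another $p$ products complete the next cycle.

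Let $\psi_j$ be the filter in cycle $j$, and let $\Psi_j=\psi_1\cdots\psi_j$, with $\Psi_0=1$. We write $N=jp$, so $j$ cycles use $N+k$ products.

### 2.2. Inexact products.

Suppose that each product with a unit vector has an error of norm at most $u$, and that all other operations are exact. Then $AV_m+F=V_{m+1}\bar H_m$, so cycle $j$ is an exact cycle for $A_j=A+FV_m^*$; compare [19]. A restart replaces $F$ by $FQ_1$. Hence $\|A_j-A\|\le\|F\|_F\le u\sqrt{N+k}$.

Let $\delta$ bound $\|A_j-A\|$ for all cycles under discussion. The case $\delta=0$ is exact arithmetic. We scale so that $\|A\|+\delta\le1$.

Define $s_0=b$ and $s_j=\psi_j(A_j)s_{j-1}$. Cycles $j$ and $j+1$ share the retained Arnoldi relation, so

$$A_j^is_j=A_{j+1}^is_j,\qquad 0\le i\le k,\quad j\ge1. \tag{2.1}$$

Let $K_j=[s_j,A_js_j,\dots,A_j^ks_j]$, with $A_1$ used in $K_0$. Let $\mathcal V_j=\mathcal K_k(A_j,s_j)$ be the span of the first $k$ retained vectors.

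### 2.3. Volumes.

For a matrix $X$ with $i$ columns, let $\operatorname{vol}X=\det(X^*X)^{1/2}$. This is the distance of any one column from the span of the others, times the volume of the others. Let $S_i(T)$ be the product of the $i$ largest singular values of $T$. Then

$$\operatorname{vol}(TX)\le S_i(T)\operatorname{vol}X,\qquad S_i(TT')\le S_i(T)S_i(T'). \tag{2.2}$$

By (2.1), $K_j=\psi_j(A_j)K_{j-1}$. The columns of $K_{j-1}$ span the range of $V_d$ in cycle $j$, so

$$\operatorname{vol}K_j=\operatorname{vol}Z(\psi_j)\,\operatorname{vol}K_{j-1},\qquad \operatorname{vol}K_0\le1. \tag{2.3}$$

Moret [14] used products of singular values to bound full GMRES. The volume of $K_j$ is $\|s_j\|^d$ times a product of powers of Hessenberg subdiagonal entries. Banks, Garza-Vargas, and Srivastava [2] use a different product of subdiagonal entries as a potential for shifted QR.

### 2.4. The separation condition.

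The target $D$ is a closed Jordan region in the unit disk. All curves are piecewise smooth. For a margin $0\le a\le1$, let $D_a$ be the set of points within distance $a$ of $D$. The remaining objects in this subsection are used only in the analysis.

Let $\Omega\subset\{|z|\le2\}$ be a finite union of disjoint closed Jordan regions, with $\operatorname{dist}(D,\Omega)>2a$ and no eigenvalue of $A$ on $\partial\Omega$. Let $\lambda_1,\dots,\lambda_\ell$ be the eigenvalues outside $\Omega$, with algebraic multiplicity. They include the wanted eigenvalues and may include others. Let $\Gamma_1$ be a contour that winds once around each of them and around no other eigenvalue.

Let $B_1$ bound $\|(z-A)^{-1}\|$ on $\partial\Omega$ and $\Gamma_1$. We assume $\delta\le1/(2B_1)$ and put

$$R=B_1\big(\operatorname{length}\partial\Omega+\operatorname{length}\Gamma_1\big)/\pi .$$

Cauchy's formula for the identity matrix shows that $R\ge1$.

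Let $G$ be the Green's function of the complement of $\Omega$ with pole at infinity, extended by zero on $\Omega$. Define

$$g=\min_{D_a}G>0,\qquad \gamma=\max_{\Gamma_1}G,\qquad \gamma'=\max_{|z|\le\sqrt2}G,$$

with $\gamma=0$ if $\ell=0$. The Bernstein–Walsh inequality states that

$$|q(z)|\le e^{\nu G(z)}\max_\Omega|q|\qquad\text{if }\deg q\le\nu. \tag{2.4}$$

So no filter separates $D_a$ from $\Omega$ with an exponent better than $g$.

Let $e^{-\nu g_\nu}$ be the least value of $\max_\Omega|q|/\min_{D_a}|q|$ over polynomials of degree $\nu$ with all zeros in $\Omega$. Fekete polynomials show that $g_\nu\to g$. See [17, section 5.5] for both facts. If $\Omega$ is a disk, then $g_\nu=g$.

## 3. Using volumes to choose the shifts.

### 3.1. The algorithm.

We give two rules.

**Rule 1.** Minimize $\operatorname{vol}Z(\psi)$ over polynomials of degree at most $p$ with $|\psi|\ge1$ on $D$. For this rule, let $a=0$ and $C_0=1$.

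**Rule 2.** Take $p=1$, and fix $a>0$ and $t>0$. For $|\theta|\le2$ with $\operatorname{dist}(\theta,D)\ge2a$, let $\psi(z)=c_\theta(z-\theta)$. Here $c_\theta>0$ makes the area average of $|\Psi_{j-1}\psi|^{-t}$ over $D_a$ equal to one. Minimize $\operatorname{vol}Z(\psi)$ over $\theta$. For this rule, let $C_0=(2/a)^{2/t}$.

The minimum in Rule 1 exists because $\operatorname{vol}Z(\psi)$ is continuous, homogeneous, and positive for $\psi\neq0$. The minimum in Rule 2 exists by compactness. Rule 1 has the better constants, but it is a nonconvex problem in $p+1$ unknowns. Rule 2 is a search over one complex number. Neither uses vectors of length $n$.

**Minimum volume restarting.**

1. *Start:* Choose $m$, $k$, $D$, and a rule. Let $v_1=b$. For linear equations, let $x_0=0$ and $r_0=b$, and require $0\in D$.
2. *Iterate:* Extend the Arnoldi relation to length $m$.
3. *Choose the shifts:* Find $\psi_j$ from the rule.
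4. *Linear equations, if wanted:* Let $r_j$ be the shortest vector in $\psi_j(A_j)r_{j-1}/\psi_j(0)+A_j\mathcal V_j$. Solve $\bar H_mw=V_{m+1}^*(r_{j-1}-r_j)$, and let $x_j=x_{j-1}+V_mw$.
5. *Restart:* Apply $\psi_j$ as in section 2.1, and go to 2.

By induction, $r_j$ is the shortest vector of the form

$$\omega(A_j)s_j/\Psi_j(0),\qquad \deg\omega\le k,\quad\omega(0)=1. \tag{3.1}$$

Thus $r_{j-1}-r_j$ lies in $A_j\mathcal K_m(A_j,s_{j-1})$. So the system in step 4 is consistent, and

$$A_j(x_j-x_{j-1})=r_{j-1}-r_j. \tag{3.2}$$

Step 4 is done in the coordinates of $V_{m+1}$ and needs no products. As in GMRES-IR, $m+2$ long vectors are stored.

### 3.2. The volume decreases.

Two lemmas are needed. The first bounds singular values. The second compares single shifts with a filter of higher degree.

**LEMMA 3.1.** *If $\deg q\le\nu$ and $\max_\Omega|q|\le\varepsilon$, then $S_i(q(A_j))\le(R\varepsilon)^ie^{\nu\gamma\ell}$ for every $i$.*

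*Proof.* On $\partial\Omega$ and $\Gamma_1$, every matrix on the segment from $A$ to $A_j$ has resolvent norm at most $2B_1$. So no eigenvalue crosses these curves. Hence $q(A_j)$ is the sum of the Cauchy integrals over $\partial\Omega$ and $\Gamma_1$. The first has norm at most $R\varepsilon$, and the second has rank at most $\ell$. Thus at most $\ell$ singular values exceed $R\varepsilon$. By (2.4), none exceeds $R\varepsilon e^{\nu\gamma}$. ∎

**LEMMA 3.2.** *Let $p=1$ and $q(z)=c\prod_{i=1}^\nu(z-\theta_i)$, with $\nu<d$. Let $M=\max_{|z|\le\sqrt2}|q(z)|$. Then in cycle $j$,*

$$|c|^d\prod_{i=1}^\nu\operatorname{vol}Z(z-\theta_i)\le(d+1)^\nu M^\nu S_{d-\nu}(q(A_j)).$$

*Proof.* Here $m=d$ and $Z(z-\theta)=\bar H_d-\theta\bar I$, where $\bar I$ is the identity with a zero row appended. Let $\xi\in\mathbb C^d$ have entries of modulus $d^{-1/2}$ with independent uniform phases. Put $H_\xi=[I,\xi]\bar H_d$. By the Cauchy–Binet formula,

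$$\det(H_\xi-\theta I)=\mu_0+\sum_{l=1}^d\xi_l\mu_l,\qquad \big(\operatorname{vol}Z(z-\theta)\big)^2=\sum_{l=0}^d|\mu_l|^2,$$

where the $\mu_l$ are the signed maximal minors of $Z(z-\theta)$. By Jensen's formula, the expectation of $\log|\det(H_\xi-\theta I)|$ is at least $\log|\mu_0|$, and at least $\log(|\mu_l|/\sqrt d)$ for each $l\ge1$. It is therefore at least $\log(\operatorname{vol}Z(z-\theta)/(d+1))$. Summing over the $\theta_i$ gives

$$|c|^d\prod_i\operatorname{vol}Z(z-\theta_i)\le(d+1)^\nu\max_\xi|\det q(H_\xi)|.$$

The matrix $H_\xi$ differs from the square Hessenberg matrix only in its last column. So $V_dq(H_\xi)e_l=q(A_j)v_l$ for $l\le d-\nu$. These $d-\nu$ columns of $q(H_\xi)$ have volume at most $S_{d-\nu}(q(A_j))$.

Also $\|H_\xi\|\le\sqrt2$, so von Neumann's inequality gives $\|q(H_\xi)\|\le M$. Each of the other $\nu$ columns contributes a factor of at most $M$ to the determinant. ∎

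**THEOREM 3.3.** *Assume the conditions of section 2. For Rule 1, let*

$$\alpha=g_p-\frac{\log R}{p}-\frac{\gamma\ell}{d}.$$

*For Rule 2, take any $1\le\nu<d$ and let*

$$\alpha=g_\nu-\frac{\log R}{\nu}-\frac{\gamma\ell+\gamma'\nu+\log(d+1)}{d}-\frac t8\log^2\frac4a .$$

*Then for every $b$ and every cycle $j$,*

$$|\Psi_j|\ge1/C_0\ \text{ on }D,\qquad(\operatorname{vol}K_j)^{1/d}\le e^{-\alpha N}. \tag{3.3}$$

*Proof.* By (2.3), the volume bound follows if $\operatorname{vol}Z(\psi_j)\le e^{-\alpha pd}$ in each cycle. Let $\nu=p$ for Rule 1. Take $q=c\prod_{i=1}^\nu(z-\theta_i)$ with zeros in $\Omega$, $\min_{D_a}|q|=1$, and $\max_\Omega|q|=\varepsilon=e^{-\nu g_\nu}$.

For Rule 1, $q$ is admissible. So $\operatorname{vol}Z(\psi_j)\le\operatorname{vol}(q(A_j)V_d)\le S_d(q(A_j))$, and Lemma 3.1 gives the volume bound. The bound on $\Psi_j$ is immediate.

For Rule 2, $|\Psi_j|^{-t}$ is subharmonic near $D_a$, and its integral over $D_a$ is at most $4\pi$. Averaging over a disk of radius $a$ gives $|\Psi_j|^{-t}\le4/a^2$ on $D$.

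Next let $L=\log(4/a)$. For $z\in D_a$, the numbers $\log|z-\theta_i|$ lie in an interval of length $L$. Hoeffding's lemma [10] states that $Ee^{tX}\le e^{tEX+t^2L^2/8}$ for a random variable confined to such an interval. Hence

$$\frac1\nu\sum_i|z-\theta_i|^{-t}\le|c/q(z)|^{t/\nu}e^{t^2L^2/8}\le|c|^{t/\nu}e^{t^2L^2/8}.$$

Multiply by $|\Psi_{j-1}|^{-t}$ and average over $D_a$. The left side becomes the mean of the numbers $c_{\theta_i}^t$, and the right side is unchanged. The arithmetic–geometric mean inequality gives $\prod_ic_{\theta_i}\le|c|e^{\nu tL^2/8}$.

Each $\theta_i$ is an admissible shift, and $M\le\varepsilon e^{\nu\gamma'}$ by (2.4). The two lemmas now give

$$\big(\operatorname{vol}Z(\psi_j)\big)^\nu\le\prod_ic_{\theta_i}^d\operatorname{vol}Z(z-\theta_i)\le e^{d\nu tL^2/8}(d+1)^\nu(\varepsilon e^{\nu\gamma'})^\nu(R\varepsilon)^{d-\nu}e^{\nu\gamma\ell}.$$

Since $R\ge1$, the right side is at most $e^{-\alpha\nu d}$. ∎

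**COROLLARY 3.4.** *Fix $D$, $a$, $\Omega$, $\gamma$, and $0<\eta<1$. For either rule, the parameters can be chosen so that $\alpha\ge(1-\eta)g$ and $m=O(1+\ell+\log R)$.*

*Proof.* Since $g_\nu\to g$, some $\nu=O(1+\log R)$ has $g_\nu-(\log R)/\nu\ge(1-\eta/3)g$. Use $p=\nu$ in Rule 1. Some $d=O(\ell+\nu)$ with $d>\nu$ makes the term with denominator $d$ at most $\eta g/3$. In Rule 2, take $t\le8\eta g/(3L^2)$. ∎

### 3.3. A convex rule.

The later proofs use the shift rule only through (3.3), so other rules are possible. One is to minimize $\|Z(\psi)\|_F$ subject to $\operatorname{Re}\psi\ge1$ on $D$. This is a convex problem with the objective of global GMRES [11]. Since $(\operatorname{vol}Z)^{2/d}\le\|Z\|_F^2/d$, it also reduces the volume.

For instance, suppose that we can take $\Gamma_1=\partial D$. For large enough $p$, Runge's theorem gives an admissible $q$ with $|q|\le2$ on $D$ and $|q|\le1/(2R)$ on $\Omega$. As in Lemma 3.1, $q(A_j)$ has norm at most $2R$ and at most $\ell$ singular values above $1/2$. If $d\ge16\ell R^2$, then $\|Z(q)\|_F^2\le d/2$. So (3.3) holds with $C_0=1$ and $e^{-\alpha p}=2^{-1/2}$. The price of convexity is a storage bound polynomial in $R$.

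## 4. Implicitly restarted Arnoldi.

We first show that a small volume forces small residuals for all shifted systems at once. For nonsingular $T$, define

$$\Lambda(T)=\Big(\prod_{i=1}^kS_i(T^{-1})\Big)^{1/d}\le\|T^{-1}\|^{k/2}.$$

**LEMMA 4.1.** *If $z$ is not an eigenvalue of $A_j$, there is a polynomial $\omega$ of degree at most $k$ with $\omega(z)=1$ and*

$$\|\omega(A_j)s_j\|\le\Lambda(A_j-z)(\operatorname{vol}K_j)^{1/d}.$$

*There is also a monic polynomial $\chi$ of degree $k$ with $\|\chi(A_j)s_j\|\le(\operatorname{vol}K_j)^{1/d}$.*

*Proof.* Let $T=A_j-z$, $s=s_j$, and $X_i=[s,Ts,\dots,T^{i-1}s]$. Then $X_d$ is $K_j$ times a unit triangular matrix, so the two have the same volume. Let $\rho_i$ be the distance from $s$ to the range of $TX_i$. By (2.2),

$$\operatorname{vol}X_{i+1}=\rho_i\operatorname{vol}(TX_i)\ge\rho_k\operatorname{vol}X_i/S_i(T^{-1}),\qquad1\le i\le k.$$

Also $\operatorname{vol}X_1\ge\rho_k$. Hence $\operatorname{vol}K_j\ge(\rho_k/\Lambda(T))^d$, which is the first claim.

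For the second, let $\beta_i$ be the least norm of $\chi(A_j)s$ over monic $\chi$ of degree $i$. Then $\operatorname{vol}K_j=\beta_0\cdots\beta_k$. The $\beta_i$ are nonincreasing because $\|A_j\|\le1$. ∎

There is a difficulty with errors. The vector $s_j$ can grow exponentially along a quickly converging eigenvector, so an error bound proportional to $\|s_j\|$ is useless. The next lemma avoids this. Because of (2.1), the errors act only on the small residuals of Lemma 4.1.

Let $\Gamma\subset D$ be a Jordan curve that passes through no eigenvalue of $A$. Let $P$ be the spectral projector of $A$ for its interior, and let $B=\max_\Gamma\|(z-A)^{-1}\|$. Put $A_0=A$. For a polynomial $f$, define

$$\|f\|_\Gamma=\frac1{2\pi}\int_\Gamma|f||dz|,\qquad y_i=\frac1{2\pi\mathrm i}\int_\Gamma\frac{f(z)}{\Psi_i(z)}(z-A_i)^{-1}s_i\,dz.$$

Thus $y_0=f(A)Pb$.

**LEMMA 4.2.** *Suppose that (3.3) holds through cycle $j$ with $\alpha>0$, and that $\delta\le1/(2B)$. Let $\Lambda_\Gamma\ge1$ bound $\Lambda(A_i-z)$ for $z\in\Gamma$ and $1\le i\le j$. Then*

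$$\operatorname{dist}(y_j,\mathcal V_j)\le2C_0B\Lambda_\Gamma\|f\|_\Gamma e^{-\alpha N},\qquad\|y_j-y_0\|\le\frac{8C_0B^2\Lambda_\Gamma\|f\|_\Gamma\,\delta}{1-e^{-\alpha p}}.$$

*Proof.* All the resolvents have norm at most $2B$ on $\Gamma$. Fix $z\in\Gamma$ and $i\geq1$, and take $\omega$ from Lemma 4.1 for cycle $i$. The function $\phi(\zeta)=(1-\omega(\zeta))/(z-\zeta)$ is a polynomial of degree less than $k$. Whenever $z-T$ is nonsingular,

$$(z-T)^{-1}s_i=\phi(T)s_i+(z-T)^{-1}\omega(T)s_i. \tag{4.1}$$

Take $i=j$ and $T=A_j$. The first term is in $\mathcal V_j$, and the second has norm at most $2B\Lambda_\Gamma e^{-\alpha N}$. Project onto $\mathcal V_j^\perp$ and integrate to get the first bound.

Now let $1\le i<j$. By (2.1), the vectors $\phi(T)s_i$ and $\omega(T)s_i$ are the same for $T=A_i$ and $T=A_{i+1}$. The two resolvents differ by at most $8B^2\delta$. So (4.1) gives

$$\|(z-A_{i+1})^{-1}s_i-(z-A_i)^{-1}s_i\|\le8B^2\delta\,\Lambda_\Gamma e^{-\alpha ip}. \tag{4.2}$$

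This also holds for $i=0$, because $\|s_0\|=1$.

Next, $(z-A_{i+1})^{-1}(\psi_{i+1}(A_{i+1})-\psi_{i+1}(z))$ is a polynomial in $z$, and $f/\Psi_{i+1}$ is analytic on $D$. Cauchy's theorem gives

$$y_{i+1}=\frac1{2\pi\mathrm i}\int_\Gamma\frac{f(z)}{\Psi_i(z)}(z-A_{i+1})^{-1}s_i\,dz.$$

Subtract $y_i$, apply (4.2), and sum over $i$. ∎

**THEOREM 4.3.** *Assume the conditions of section 2, and use Rule 1 or Rule 2 with $\alpha>0$ as in Theorem 3.3. Let $\Gamma$, $P$, and $B$ be as above, with $\delta\le1/(2B)$. Then for every unit vector $b$, every polynomial $f$, and every cycle $j$,*

$$\operatorname{dist}\big(f(A)Pb,\mathcal V_j\big)\le C_0(2B)^{k/2+1}\|f\|_\Gamma\left(e^{-\alpha N}+\frac{4B\delta}{1-e^{-\alpha p}}\right).$$

*Proof.* Theorem 3.3 gives (3.3). We have $2B\ge1$, because $\|z-A\|\le2$ on $\Gamma$. So Lemma 4.2 applies with $\Lambda_\Gamma=(2B)^{k/2}$. Add its two bounds. ∎

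The vectors $f(A)Pb$ form the maximal reachable invariant subspace of [3]. This is all that any polynomial method started from $b$ can find inside $\Gamma$. If the enclosed eigenvalues are nonderogatory, it is their whole invariant subspace for almost every $b$. If $\Gamma$ encloses one simple eigenvalue and $Pb\ne0$, then $f=1$ gives its eigenvector. See [12] for extracting eigenpairs from a subspace that nearly contains them.

## 5. Implicitly restarted GMRES.

Now let $A$ be nonsingular, and let $D$ contain a disk $|z|\le a_0$ with $a_0>0$. Define

$$\kappa=\max\{1,R/\operatorname{dist}(D,\Omega)\},\qquad\Pi(z)=\prod_{l=1}^\ell\frac2{|\lambda_l-z|}.$$

The number $\kappa$ bounds the conditioning of the deflated problem. In this section, $C$ denotes constants that depend only on $k$, $\ell$, $a_0$, $\kappa$, $C_0$, and $\alpha p$.

**LEMMA 5.1.** *If $z\in D$ is not an eigenvalue of $A$, then $\|(A-z)^{-1}\|\le2\kappa\Pi(z)$. If also $\delta\|(A-z)^{-1}\|\le1/2$, then $\Lambda(A_j-z)\le(4\kappa)^{k/2}\Pi(z)$.*

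*Proof.* Take a Schur form with $\lambda_1,\dots,\lambda_\ell$ in the leading block. In this basis,

$$A-z=\begin{pmatrix}I&T_{12}\\0&T_{22}-z\end{pmatrix}\begin{pmatrix}T_{11}-z&0\\0&I\end{pmatrix}.$$

The resolvent of $T_{22}$ is a block of the resolvent of $A$. So Cauchy's formula on $\partial\Omega$ gives $\|(T_{22}-z)^{-1}\|\le\kappa$. The inverse of the first factor then has norm at most $2\kappa$.

The singular values of $2(T_{11}-z)^{-1}$ are at least one, and their product is $\Pi(z)$. By (2.2), $S_i((A-z)^{-1})\le(2\kappa)^i\Pi(z)$. The case $i=1$ is the first claim.

For the second, $(A_j-z)^{-1}$ is $(A-z)^{-1}$ times a matrix of norm at most 2. Hence $S_i((A_j-z)^{-1})\le(4\kappa)^i\Pi(z)$. Multiply over $i$ and use $\Pi(z)\ge1$. ∎

The residual norms need not decrease in every cycle, and large intermediate quantities limit the attainable accuracy [9]. Lemmas 4.1 and 5.1 would allow a peak of order $\Pi(0)$, which is huge if several eigenvalues are tiny. The next lemma gives a bound that does not involve their sizes.

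**LEMMA 5.2.** *Suppose that (3.3) holds through cycle $j$ with $\alpha>0$. There is a constant $C$ such that $CN^\ell\delta\le1$ implies $\|r_j\|\le CN^{k+2\ell}$.*

*Proof.* Take $\chi$ from Lemma 4.1, so $\|\chi(A_j)s_j\|\le1$. Consider the $k+\ell$ moduli of its zeros and of $\lambda_1,\dots,\lambda_\ell$. Some $\rho\in[a_0/(2N),a_0/N]$ differs from each of them by at least $a_0/(4N(k+\ell+1))$, since the excluded intervals have total length less than $a_0/(2N)$.

Let $\Gamma$ be the circle $|z|=\rho$. Lemma 5.1 gives $B\le CN^\ell$. So the hypothesis ensures $\delta\le1/(2B)$, and we may take $\Lambda_\Gamma\le CN^\ell$.

Write $\chi=\chi_1\chi_2$, where the monic factors have their zeros inside and outside $\Gamma$, respectively. Let

$$y=\frac{\chi_2(A_j)s_j}{\chi_2(0)\Psi_j(0)}.$$

By (3.1), $\|r_j\|\le\|y\|$. Also,

$$\|\chi_1(A_j)y\|\le C_0\rho^{-\deg\chi_2}. \tag{5.1}$$

If $\chi_1=1$, we are done. Otherwise let $P_j$ be the spectral projector of $A_j$ for the interior of $\Gamma$. We bound the two parts of $y$ separately.

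The polynomial $(\chi_1(A_j)-\chi_1(z))(A_j-z)^{-1}$ in $z$ has degree $\deg\chi_1-1$ and leading coefficient $I$. Divide it by $\chi_1(z)$ and integrate over $\Gamma$. This gives

$$I-P_j=\frac1{2\pi\mathrm i}\int_\Gamma\frac{(A_j-z)^{-1}}{\chi_1(z)}\,dz\;\chi_1(A_j).$$

With (5.1) and the choice of $\rho$, we get $\|(I-P_j)y\|\le CN^{k+\ell}$.

The other part, $P_jy$, is the vector $y_j$ of Lemma 4.2 for

$$f=\frac{\chi_2\Psi_j}{\chi_2(0)\Psi_j(0)}.$$

The polynomial $\Psi_j$ has at most $N$ zeros, all of modulus greater than $a_0$. So $|f|\le2^k(1+1/N)^N\le2^ke$ on $\Gamma$. We have $\|y_0\|\le B\|f\|_\Gamma$ and $\delta B\le1/2$. Lemma 4.2 then gives $\|P_jy\|\le CB\Lambda_\Gamma\le CN^{2\ell}$. ∎

**THEOREM 5.3.** *Assume the conditions of section 2. Let $A$ be nonsingular, let $D$ contain the disk $|z|\le a_0$, and use Rule 1 or Rule 2 with $\alpha>0$. There is a constant $C$, depending only on $k,\ell,a_0,\kappa,C_0,\alpha p$, such that for every unit vector $b$,*

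$$\|b-Ax_j\|\le C_0(4\kappa)^{k/2}\Big(\prod_{l=1}^\ell\frac2{|\lambda_l|}\Big)e^{-\alpha N}+CN^{k+2\ell+1}\delta\|A^{-1}\|,$$

*provided that the last term is at most one.*

*Proof.* We have $\|A^{-1}\|\ge1$. So for $C$ large enough, the proviso gives $\delta\|A^{-1}\|\le1/2$, and it gives the hypothesis of Lemma 5.2 for all cycles through $j$.

By (3.1), (3.3), and Lemmas 4.1 and 5.1 with $z=0$, the first term bounds $\|r_j\|$. From (3.2),

$$b-Ax_j-r_j=\sum_{i=1}^j(A_i-A)A_i^{-1}(r_{i-1}-r_i).$$

This has norm at most $4j\delta\|A^{-1}\|\max_{i\le j}\|r_i\|$. Apply Lemma 5.2. ∎

The first term has the form of the usual bound for full GMRES with outlying eigenvalues [5]. That bound also has the factor $\prod|\lambda_l|^{-1}$. Its exponent is $G(0)$, which is the limit of $g$ as $D_a$ shrinks to the origin.

Now fix the geometry, $\ell$, $R$, and the parameters, and let the small eigenvalues tend to zero. The storage stays fixed. A residual of $\epsilon$ is reached with

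$$N=\frac1\alpha\Big(\sum_{l=1}^\ell\log\frac1{|\lambda_l|}+\log\frac1\epsilon\Big)+O(1).$$

It suffices that the errors in the products be smaller than $\epsilon/\|A^{-1}\|$ by a factor polylogarithmic in $\|A^{-1}\|/\epsilon$.

## 6. Examples.

We show that the theorems fail with harmonic shifts. In this section everything is real and $\delta=0$.

Let $\pi_s$ be the residual polynomial of $m$ steps of GMRES started from $s$. Its zeros are the harmonic Ritz values, with missing zeros counted as infinite. Write $\pi_s=\omega_s\psi_s$, where $\omega_s$ has the $k$ zeros nearest the origin and $\omega_s(0)=\psi_s(0)=1$. GMRES-IR starts from $s=b$. Each cycle ends with residual $\pi_s(A)s$ and replaces $s$ by $\psi_s(A)s$ [16]. The related methods in [13, 15] are based on the same harmonic Ritz vectors.

Stagnation of GMRES without deflation is studied in [7, 22]. The next theorem shows that deflation does not prevent it, even for a nearly symmetric matrix with one small eigenvalue.

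**THEOREM 6.1.** *Let $1\le k<m$, $n\ge2m-k+1$, and $0<\eta<1$. Fix distinct positive numbers $\lambda_2,\dots,\lambda_n$. For every small enough $\lambda_1>0$, there is a real matrix $A=X\operatorname{diag}(\lambda_i)X^{-1}$ with $\|X\|\|X^{-1}\|\le1+\eta$ and the following property. For a nonempty open set of $b$, all residuals of GMRES-IR$(m,k)$ have norm at least $(1-\eta)\|b\|$, and its subspaces stay a positive distance from every unit eigenvector.*

*Proof.* We construct a fixed point and then show that nearby vectors cannot leave it.

Fix $\omega$ of degree exactly $k$, with distinct real zeros and $\omega(0)=1$. Let $\mu_i$ be the Lagrange weights with $\sum_i\mu_if(\lambda_i)=f(0)$ for $\deg f<n$. As $\lambda_1\to0$, we have $\mu_1\to1$ and $\mu_i=O(\lambda_1)$ for $i\ge2$. Put $\tau=\sqrt{\lambda_1}$, $\Delta=\operatorname{diag}(\lambda_i)$, and

$$h=(1,\tau,\dots,\tau)^T,\qquad v=\omega(\Delta)h,\qquad w=(\mu_1,\mu_2/\tau,\dots,\mu_n/\tau)^T.$$

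Then $w^Tv=1$, and $w^T\Delta^ih=0$ for $1\le i<n$. Both $v$ and $w$ tend to $e_1$. So

$$W=I-\frac{vv^T}{v^Tv}+ww^T$$

tends to $I$, and $Wv=w$. Let $X=W^{1/2}$, $s_*=Xh$, and $r_*=\omega(A)s_*=Xv$. Then $\|r_*\|=1$, $\|s_*\|\to1$, and

$$r_*^TA^is_*=0,\qquad1\le i\le m+p. \tag{6.1}$$

Hence $\pi_{s_*}=\omega$. Fix $\lambda_1$ small enough that $X$ is as stated and $\|r_*\|>(1-\eta)\|s_*\|$.

The vector $s_*$ has grade $n$. So the normal equations for $\pi_s$ are nonsingular near $s_*$, and $\pi_s$ is smooth there. The product map on pairs of normalized polynomials, of degrees at most $k$ and $p$, has derivative $(\dot\omega,\dot\psi)\mapsto\dot\omega+\omega\dot\psi$ at $(\omega,1)$. This is invertible, since $\omega\dot\psi$ has degree greater than $k$ when $\dot\psi(0)=0$ and $\dot\psi\ne0$.

Therefore $\pi_s$ has unique smooth factors near $\omega$ and $1$. The zeros of the second factor are near infinity, so the factors are $\omega_s$ and $\psi_s$. Write $\psi_s=1+\sum_{l=1}^pc_l(s)z^l$, so that $c(s_*)=0$.

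Let $s'=\psi_s(A)s$ and $r=\pi_s(A)s=\omega_s(A)s'$. Since $r\perp A^is$ for $1\le i\le m$,

$$r^TA^is'=\sum_{l=1}^pc_l(s)\,r^TA^{i+l}s=O(\|c(s)\|\,\|s-s_*\|),\qquad1\le i\le m,$$

by (6.1). Thus $\omega_s$ satisfies the normal equations for $\pi_{s'}$ up to an error of this size. It factors as $\omega_s\cdot1$. So for some $L$, whenever $s$ and $s'$ are near $s_*$,

$$\|c(s')\|\le L\|c(s)\|\,\|s-s_*\|,\qquad\|s'-s\|\le L\|c(s)\|.$$

Choose a small $\epsilon\le1/(2L)$, and take any $b$ with $\|b-s_*\|+2L\|c(b)\|<\epsilon$. These vectors form an open set containing $s_*$. By induction, $\|c(s_j)\|\le2^{-j}\|c(b)\|$ and $\|s_j-s_*\|<\epsilon$ for all $j$.

For small $\epsilon$, the residuals stay near $r_*$ and the subspaces stay near $\mathcal K_m(A,s_*)$. That subspace contains no eigenvector, because an eigenvector requires a polynomial of degree at least $n-1$. ∎

*Example 6.2.* Take $m=25$ and $k=6$, as in the experiments of [16]. Let $n\ge45$, and put $\lambda_2,\dots,\lambda_n$ in $[1/2,3/4]$. Apply Theorem 6.1 with $\eta\le1/4$ and $\lambda_1\le1/48$. Then GMRES-IR(25,6) stalls on an open set.

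Let $D$ be the disk $|z|\le1/8$, let $\Gamma_1=\partial D$, and let $\Omega$ be the disk $|z-5/8|\le1/4$. We may take $B_1=12$, so $R=9$. Also $\ell=1$, $g_p=\log2$, and $\gamma=\log3$. With the same storage, Rule 1 has

$$\alpha=\log2-\frac{\log9}{19}-\frac{\log3}7>0.42.$$

It solves the linear equations for every $b$, and it finds the eigenvector for $\lambda_1$ whenever $b$ has a component along it. The exponent does not depend on $n$ or $\lambda_1$.

The construction also explains why monotone residuals were given up. With $\omega=1$, it gives a vector $b=s_*$ on which $m$ steps of GMRES make no progress. Every nonconstant filter then increases the residual norm. An implicit restart that forbids any increase can never move.

## 7. Conclusion.

Shifts for implicit restarting can be chosen by minimizing a volume. If all but $\ell$ eigenvalues lie in a set that neither meets nor surrounds the target, then enough storage gives convergence from every starting vector. The exponent is close to the best one for that set. The method finds the reachable invariant subspace and solves the linear equations together, and it tolerates small errors in the products.

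Several questions remain. The constants grow quickly with $k$, and we do not know whether they must. Rounding errors in the orthogonalization and in the small dense computations have not been analyzed, so the instability reported in [16] is not fully addressed. We have no efficient algorithm for the minimization in Rule 1, which is the reason for the other two rules. No numerical experiments have been done, and a practical comparison with harmonic shifts is needed.
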